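# LOWER COMPLEXITY BOUNDS FOR CLARKE AND SCALED STATIONARY POINTS UNDER A FIXED SPARSITY PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of $H$ and $\nabla H$ are needed to find an approximate stationary point of $H(x)+\sum_i\varphi(|x_i|^p)$, where $0<p\le1$ and $H\ge0$ has a $\beta$-Lipschitz gradient. The penalty, a bound $\Delta$ on the initial value and a sufficiently large bound on the initial level set are fixed, while the dimension is arbitrary. Bian and Chen obtained the upper bounds $O(\varepsilon^{-2})$ for scaled stationarity and, when $p=1$, $O(\varepsilon^{-3})$ for Clarke stationarity.

For $p=1$, let $\kappa$ be the Lipschitz constant of $\varphi'$. If $\beta>\kappa$ and $(\beta-\kappa)\Delta$ exceeds an absolute multiple of $(\sup\varphi')^2$, we prove that every randomized algorithm needs $\Omega((\beta-\kappa)\Delta\varepsilon^{-2})$ evaluations to find an $\varepsilon$ Clarke stationary point. The proximal gradient method thus has the optimal order even for an $l_1$ penalty of fixed weight.

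We also treat concave piecewise smooth penalties with $\varphi'(0)>0$, requiring an output no worse than the initial point. Up to logarithms, the optimal exponent for scaled stationarity is $2(d-1)/(d+1)$ for deterministic algorithms if $d\ge4$, and $2d/(d+4)$ for randomized algorithms if $d\ge6$. Here $d$ is an explicit integer determined by $\Delta$, $\beta$ and the threshold of the penalty. The same exponents govern Clarke stationarity when $p=1$ and the thresholding rule has threshold below $\varphi'(0)/\beta$.

**Key words.** Nonsmooth nonconvex optimization, sparsity penalty, stationary point, oracle complexity, lower bound.

**AMS subject classifications.** 90C26, 90C60, 65K05, 68Q25

## 1. Introduction

A sparsity penalty makes an objective function nonsmooth, but it also limits the number of variables that can be active at once. This paper examines the net effect on worst-case complexity for the problem
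$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\sum_{i=1}^n\varphi(|x_i|^p),\tag{1.1}$$
where $0<p\le1$ and $H:\mathbb R^n\to\mathbb R_+$ has a $\beta$-Lipschitz gradient. We always assume (A) below, and we assume (B) where indicated.

**(A)** $\varphi:\mathbb R_+\to\mathbb R_+$ is continuously differentiable, $\varphi(0)=0$, and $\varphi'$ is nonnegative, bounded and Lipschitz. We write $\ell=\sup\varphi'$ and $\kappa=\operatorname{Lip}(\varphi')$.

**(B)** $\varphi$ is concave, $\varphi'(0)>0$, and $\mathbb R_+$ is a finite union of closed intervals on each of which $\varphi'$ is continuously differentiable.

Apart from the normalization $\varphi(0)=0$, (A) follows from the assumption of Bian and Chen [3]. Their six penalties, which include $l_1$, SCAD and MCP, all satisfy (B).

The smoothing SQP algorithm of [3] reaches an $\varepsilon$ scaled stationary point in $O(\varepsilon^{-2})$ steps. For $p=1$, a variant reaches an $\varepsilon$ Clarke stationary point in $O(\varepsilon^{-3})$ steps. The constants involve $\beta$, the penalty, the initial value of the smoothed objective and a radius $R$ of a level set. The standard analysis of the proximal gradient method, see for example [2], lowers the second bound to $O(\varepsilon^{-2})$. Better exponents are known when higher derivatives of $H$ are available and Lipschitz [4, 7].

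For smooth problems, Carmon, Duchi, Hinder and Sidford [6] prove an $\Omega(\varepsilon^{-2})$ bound in high dimension, and Zhou, Liu and Suzuki [14] prove it on $\mathbb R^7$. On a cube of fixed dimension the exponent is smaller than two [5, 10, 13], and Ou, Paudice and Wang [12] determine it in almost all cases. Hamaguchi, Marumo and Takeda [9] give $\Omega(\varepsilon^{-2})$ bounds for composite problems whose nonsmooth term is an indicator function chosen for the construction.

These results do not settle (1.1) with fixed data. One can move a hard smooth function into the positive orthant and subtract the penalty from it. For the functions of [6], this makes $f(x^0)$ unbounded as $\varepsilon\to0$, because $H\ge0$ and every active variable has a fixed price (Lemma 2.2). For those of [14], it makes $R$ unbounded. We know of no earlier lower bound that keeps $\varphi$, $\beta$, $R$ and a bound $\Delta\ge f(x^0)$ all fixed.

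Our main result, Theorem 4.4, is such a bound. Let $p=1$ and $\beta>\kappa$. If $(\beta-\kappa)\Delta\ge C\ell^2$ and $R\ge5\sqrt{\Delta/(\beta-\kappa)}$, then finding any $\varepsilon$ Clarke stationary point takes $\Omega((\beta-\kappa)\Delta\varepsilon^{-2})$ queries, even with randomization. So the exponent three of [3] can be lowered to two and no further. The proof folds a long interval into a bounded set of vectors with at most three nonzero entries, without creating false stationary points. Unlike in the chain of [6], each variable is switched off again after use. Seven such curves carry the hard functions of [14].

Scaled stationarity is easier, because it never forces a zero variable to move. Let $\tau$ be the threshold of the proximal map of the penalty, and let $d=\lceil2\Delta/(\beta\tau^2)\rceil-1$. Assume (B) and $R>\tau$, and require the output to satisfy $f(x)\le f(x^0)$. Theorem 3.5 shows that the complexity is
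$$\widetilde\Theta\big(\varepsilon^{-2(d-1)/(d+1)}\big)\ \ \text{(deterministic, }d\ge4),\qquad \widetilde\Theta\big(\varepsilon^{-2d/(d+4)}\big)\ \ \text{(randomized, }d\ge6).$$
Theorem 4.6 gives the same rates for Clarke stationarity when $p=1$ and $\beta\tau<\varphi'(0)$. For four of the six penalties this condition is exactly $\beta<\kappa$, so their Clarke complexity changes type at $\beta=\kappa$.

All our lower bounds are reductions from the smooth lower bounds of [12, 14], which are recalled in Section 2. Section 3 treats scaled stationarity, Section 4 treats Clarke stationarity, and Section 5 gives examples.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|x\|_0$ for the number of nonzero entries of $x$. We put $\psi(t)=\varphi(|t|^p)$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(1/\varepsilon)$.

## 2. Thresholding and Smooth Model Problems

Following [3], we call $x$ an *$\varepsilon$ scaled stationary point* if $\|G(x)\|_\infty\le\varepsilon$, where
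$$G_i(x)=x_i\partial_iH(x)+p|x_i|^p\varphi'(|x_i|^p).$$
For $p=1$, we call $x$ an *$\varepsilon$ Clarke stationary point* if $\|\xi\|_\infty\le\varepsilon$ for some $\xi\in\partial f(x)$. Here $\partial f(x)=\nabla H(x)+\prod_i\partial\psi(x_i)$ and $\partial\psi(0)=[-\varphi'(0),\varphi'(0)]$.

**Definition 2.1.** *The class $\mathcal P(\beta,\Delta,R)$ consists of the problems (1.1), in any dimension, with an initial point $x^0$ such that*
$$f(x^0)\le\Delta,\qquad\{x:f(x)\le f(x^0)\}\subseteq[-R,R]^n.$$
*An algorithm knows all data except $H$. A query at any $x$ returns $(H(x),\nabla H(x))$. A deterministic algorithm must always succeed. A randomized algorithm must succeed with probability at least $2/3$ on each problem. The cost is the worst-case expected number of queries. An algorithm is* monotone *if success also requires its output to satisfy $f(x)\le f(x^0)$.*

Some such requirement is necessary for scaled stationarity, since $G(0)=0$. It does not restrict the queries.

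When $\varphi'(0)>0$, define
$$\tau=\inf_{t>0}\Big(\frac t2+\frac{\psi(t)}{\beta t}\Big)>0,\qquad\omega=\frac{\beta\tau^2}2,\qquad d=\Big\lceil\frac\Delta\omega\Big\rceil-1,\tag{2.1}$$
and let
$$M_x(y)=H(x)+\langle\nabla H(x),y-x\rangle+\frac\beta2\|y-x\|^2+\sum_i\psi(y_i).$$
Thresholding rules are studied in [1], and support bounds for $l_p$ problems appear in [8, 11]. The following bound of this kind has the constant that we need.

**Lemma 2.2.** *Let $\varphi'(0)>0$. Then $M_x$ has a minimizer $x^+$ such that*
$$\max\{f(x^+),\ \omega\|x^+\|_0\}\le M_x(x^+)\le f(x).$$
*If $f(x)\le\Delta$ and $\|x^+\|_0>d$, then $G(x)=0$, and also $0\in\partial f(x)$ when $p=1$.*

*Proof.* We have $f\le M_x$ and $M_x(x)=f(x)$. Put $z=x-\nabla H(x)/\beta$ and $q_a(t)=\psi(t)+\frac\beta2(t-a)^2$. Then
$$M_x(y)=H(x)-\frac{\|\nabla H(x)\|^2}{2\beta}+\sum_iq_{z_i}(y_i),$$
and the constant term is at least $H(z)\ge0$.

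If $|a|\le\tau$, then $0$ minimizes $q_a$ by (2.1). We choose $x_i^+=0$ whenever $|z_i|\le\tau$. If $a>\tau$, then $q_a(t)\ge q_\tau(\min\{t,\tau\})\ge q_\tau(0)=\omega$ for all $t$. The case $a<-\tau$ is symmetric. Hence $M_x(x^+)\ge\omega\|x^+\|_0$.

If $\|x^+\|_0>d$, then $M_x(x^+)\ge\Delta\ge M_x(x)$. So $x$ minimizes $M_x$, and its optimality conditions give the last claim. □

We use two known lower bounds. In both, a query returns a value and a gradient.

**Theorem 2.3** ([12, Theorems 1 and 2]). *Fix $d$ and let $Q=[0,1]^d$, with normal cone $N_Q$. Given $g$ with a $1$-Lipschitz gradient on $Q$, consider the task of finding $u\in Q$ with $\operatorname{dist}(0,\nabla g(u)+N_Q(u))\le\varepsilon$. Its deterministic cost is $\widetilde\Omega(\varepsilon^{-2(d-1)/(d+1)})$ for $d\ge4$. Its randomized cost is $\widetilde\Omega(\varepsilon^{-2d/(d+4)})$ for $d\ge6$.*

**Theorem 2.4** ([14]). *There are absolute constants $c,C>0$ and, for every large $S$, a family of $C^2$ functions $g_S$ on $\mathbb R^7$ with the following properties.*

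*(i) $\nabla g_S$ is $C$-Lipschitz.*

*(ii) Suppose an algorithm makes at most $q$ queries and, on each member of the family, returns with probability at least $1/2$ a point where $\|\nabla g_S\|\le2^{-12}$. Then $q\ge cS$.*

*(iii) $|g_S|\le CS$ on $[-4S,4S]^7$, and $y_j\partial_jg_S(y)\ge0$ whenever $|y_j|\ge2S$.*

This is the family of [14, Section 4], with dimension seven and Hölder exponent one. Part (i) is Lemma 5 there, and (ii) is what the proof of Theorem 7 there establishes.

Part (iii) is not stated separately in [14], but it follows from the defining formulas (3), (4), (9) and (11). With $y=(t,z)\in\mathbb R\times\mathbb R^6$, they give
$$g_S(t,z)=b_S(t)+\sqrt{S+\|z\|^2}/512-E_S(t,z).$$
Here $b_S(t)=O(|t|)$, and $b_S(t)=|t|$ for $|t|\ge\sqrt S$. The term $E_S$, the sum of the platforms and the well, lies in $[0,8S]$. It is supported within distance $o(S)$ of the $t$ axis, and $\partial_tE_S=0$ for $|t|\ge2S$. These facts imply (iii).

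**Corollary 2.5.** *There are absolute constants $c,C>0$ and, for every large integer $L$, a family $\mathcal G_L$ of $C^2$ functions on $\mathbb R^7$ with the following properties. On $[-1,L+1]^7$, each $g\in\mathcal G_L$ satisfies $|g|,\|\nabla g\|,\|\nabla^2g\|\le C$ and*
$$\partial_jg(s)\le0\ \text{ if }s_j\le1,\qquad\partial_jg(s)\ge0\ \text{ if }s_j\ge L.\tag{2.2}$$
*Finding a point with $\|\nabla g\|\le c/L$ has randomized cost at least $cL^2$.*

*Proof.* Take $S=(L/6)^2$ and $g(s)=S^{-1}g_S\big(\sqrt S\,(s-\frac L2\mathbf 1)\big)$. The value and Hessian bounds hold on $[-2,L+2]^7$, and they imply the gradient bound. Property (iii) gives (2.2). An algorithm of cost $q$, stopped after $6q$ queries, succeeds with probability at least $1/2$, so (ii) applies. □

## 3. Scaled Stationary Points

In this section we assume (B). Constants may depend on $\varphi,p,\beta,\Delta,R$, but not on $n$ or $\varepsilon$.

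### 3.1. Upper Bound

The two methods in the next lemma are cut and flow [5] and the single-grid method of [12]. We include the arguments because we need the inequality $F(u)\le F(u^0)$.

**Lemma 3.1.** *Let $F$ have a $\Lambda$-Lipschitz gradient on $B=[-r,r]^m$. Let $u^0\in B$, and suppose $F>F(u^0)$ on $\partial B$. A point $u\in B$ with $F(u)\le F(u^0)$ and $\|\nabla F(u)\|\le\varepsilon$ can be found deterministically with $\widetilde O(\varepsilon^{-2(m-1)/(m+1)})$ queries. A randomized method that always succeeds needs $O(\varepsilon^{-2m/(m+4)})$ queries in expectation. The constants depend only on $m,r,\Lambda$.*

*Proof.* Fix a mesh size $h$ and put $E=\Lambda mh^2$. Every point $y$ of a grid cell is an average of the vertices of that cell. By smoothness, one of these vertices has value at most $F(y)+E$.

A *run* consists of $\lceil4\Lambda E/\varepsilon^2\rceil$ gradient steps with step size $1/\Lambda$. The value of $F$ does not increase along the polygonal path of a run. So a run started in $\{F\le F(u^0)\}$ stays in $B$, and it either finds a solution or lowers $F$ by $2E$.

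The deterministic method keeps a box $B'$ and a point $u\in B'$ with $F(u)<\min_{\partial B'}F$, starting from $(B,u^0)$. It queries a grid on the section that bisects the longest side of $B'$. It then makes a run from the best point $v$ among $u$ and the grid points. On the section, $F\ge F(v)-E$. So if the run finds no solution, its endpoint and the half of $B'$ containing it again satisfy the invariant.

After $O(\log(1/\varepsilon))$ rounds, $B'$ has diameter at most $\varepsilon/\Lambda$. It contains an interior minimizer, so $u$ is a solution. A round costs $O(h^{1-m}+h^2\varepsilon^{-2})$, and we take $h=\varepsilon^{2/(m+1)}$.

The randomized method samples $\lceil h^{-m/2}\rceil$ vertices of a grid on $B$, uniformly and independently. Let $v$ be the best of these and $u^0$. Call a closed cell *low* if it has a vertex with value below $F(v)$. The expected number of low cells is $O(h^{-m/2})$.

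Unless it finds a solution, a run from $v$ ends at a point $u$ with $F(u)\le F(v)-2E$. The set $\{F\le F(u)\}$ is then covered by low cells. Explore, cell by cell, the component $Z$ of the union of low cells that contains $u$. Let $v'$ be the best of $u$ and the vertices in $Z$. A run from $v'$ stays in $Z$, where $F\ge F(v')-E$, so it finds a solution. The expected cost is $O(h^{-m/2}+h^2\varepsilon^{-2})$, and we take $h=\varepsilon^{4/(m+4)}$. □

**Proposition 3.2.** *Let $d\ge1$. On $\mathcal P(\beta,\Delta,R)$, monotone algorithms find an $\varepsilon$ scaled stationary point within the bounds of Lemma 3.1 for $m=d$. The output either has at most $d$ nonzero entries or is exactly stationary as in Lemma 2.2.*

*Proof.* Compute $x^+$ from $x^0$, and let $m=\|x^+\|_0$. If $m>d$, return $x^0$. If $m=0$, return $0$. Otherwise put $x_i(u)=\operatorname{sign}(x_i^+)|u_i|^{2/p}$ on the support of $x^+$, and $x_i(u)=0$ elsewhere. Let
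$$F(u)=f(x(u))=H(x(u))+\sum_i\varphi(u_i^2),\qquad r=(2R)^{p/2},$$
and choose $u^0$ with $x(u^0)=x^+$.

Since $2/p\ge2$ and $\|\nabla H(x^+)\|^2\le2\beta\Delta$, the gradient of $F$ is Lipschitz on $[-r,r]^m$ with a known constant independent of $n$. On the boundary, $\|x(u)\|_\infty=2R$, so $F(u)>f(x^0)\ge F(u^0)$. Finally, $u_i\partial_iF(u)=(2/p)G_i(x(u))$. Apply Lemma 3.1 with accuracy $\varepsilon/r$. □

### 3.2. Lower Bound

We first remove the constraints from the cube problem, using a Moreau envelope and a partition of unity.

**Lemma 3.3.** *There is a constant $C_d$ with the following property. For every $g$ as in Theorem 2.3 and $\varepsilon\in(0,1/2)$, there is $w\in C^\infty(\mathbb R^d)$ such that:*

*(i) $w$ is supported in the ball of radius $C_d$, and $|w|,\|\nabla^2w\|\le C_d$;*

*(ii) $w(y)$ and $\nabla w(y)$ can be computed exactly with $O(\log(1/\varepsilon))$ queries to $g$;*

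*(iii) from any $y$ with $\|2y+\nabla w(y)\|\le\varepsilon$, a solution of the cube problem with accuracy $C_d\varepsilon$ can be computed with $O(\log(1/\varepsilon))$ queries.*

*Proof.* The function $g_y(u)=g(u)+\|u\|^2-2\langle u,y\rangle$ is $1$-strongly convex on $Q$ and has a $3$-Lipschitz gradient. Let $\pi(y)$ be its minimizer, and put $w_0(y)=\min_Qg_y-\min_Qg_0$. Then $\nabla w_0=-2\pi$ is bounded by $2\sqrt d$ and is $4$-Lipschitz.

Projected gradient steps from $0$ converge linearly, with constants depending only on $d$. So $O(\log(1/\varepsilon))$ queries give a point $u(y)\in Q$ with
$$\|u(y)-\pi(y)\|\le\varepsilon,\quad g_y(u(y))-\min_Qg_y\le\varepsilon^2,\quad\operatorname{dist}\big(0,\nabla g_y(u(y))+N_Q(u(y))\big)\le\varepsilon.\tag{3.1}$$

For $k\in\mathbb Z^d$, define the affine function $a_k(y)=g_y(u(\varepsilon k))-g_0(u(0))$. Within distance $O(\varepsilon)$ of $\varepsilon k$, it agrees with $w_0$ up to $O(\varepsilon^2)$ in value and $O(\varepsilon)$ in gradient. Take a smooth compactly supported $\chi$ whose integer translates sum to one, and put
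$$w_1(y)=\sum_k\chi(y/\varepsilon-k)\,a_k(y).$$
At any given point, subtract the tangent affine function of $w_0$ from every $a_k$ and differentiate. This gives $\|\nabla w_1-\nabla w_0\|=O(\varepsilon)$ and $\|\nabla^2w_1\|=O(1)$. Also $|w_1(y)|=O(1+\|y\|)$.

Let $w(y)=\chi_0(y/\varrho)w_1(y)$, where $\chi_0$ is a smooth compactly supported cutoff equal to one on the unit ball. Then $\|\nabla w\|\le C$ uniformly in $\varrho\ge1$. Fix $\varrho=C+1$. Properties (i) and (ii) follow.

If $\|2y+\nabla w(y)\|\le\varepsilon$, then $\|y\|<\varrho$, and hence $\|y-\pi(y)\|=O(\varepsilon)$. Since $\nabla g_y(u)=\nabla g(u)+2(u-y)$, (3.1) shows that $u(y)$ satisfies (iii). □

**Proposition 3.4.** *Let $d\ge1$ and $R>\tau$, and let $\varepsilon$ be small. A monotone algorithm of cost $q$ for $\varepsilon$ scaled stationarity on $\mathcal P(\beta,\Delta,R)$ yields an algorithm for the $d$-dimensional cube problem with accuracy $O(\varepsilon)$ and cost $O((q+1)\log(1/\varepsilon))$. The second algorithm is deterministic if the first is.*

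*Proof.* Since $d\omega<\Delta$, we can choose $z\in(\tau,R)$ with $d\beta z^2/2<\Delta$. Since $z>\tau$, we can choose $b\in(0,\beta)$ such that $0$ does not minimize $\psi(t)+\frac b2(t-z)^2$. Let $t_*\in(0,z]$ be a minimizer and $m_*$ the minimum. Then $dm_*<\Delta$.

Put $\vartheta=(\beta-b)/4$. By minimality, both one-sided second derivatives of $\psi$ at $t_*$ are at least $-b$. By (B), there is an interval $J=[t_*-r_0,t_*+r_0]\subset(0,R)$ on which $-b-\vartheta\le\psi''\le0$ almost everywhere. Let
$$h_1(t)=\tfrac b2(t-z)^2+\vartheta(t-t_*)^2,\qquad\eta=\vartheta/(2+C_d).$$
For $0<r\le\vartheta r_0/(2\beta)$, define $h$ by $h(t_*)=h_1(t_*)$, $h'(t_*)=h_1'(t_*)$ and
$$h''(t)=\begin{cases}2\eta-\psi''(t)&|t-t_*|\le r,\\ b+2\vartheta&|t-t_*|>r.\end{cases}$$
Then $|h(t)-h_1(t)|\le\beta r|t-t_*|$, and we obtain the following facts.

- $h\ge-\beta^2r^2/(4\vartheta)$ everywhere.
- $h+\psi\ge m_*+\vartheta r_0^2/2$ outside $J$.
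- $h+\psi$ is $2\eta$-strongly convex on $J$, and it equals $m_*+\eta(t-t_*)^2$ for $|t-t_*|\le r$.

Take $n=d$, $x^0=t_*\mathbf 1$ and $\sigma=r/C_d$. Let $w$ be given by Lemma 3.3, with an accuracy $\varepsilon_1$ chosen below, and put
$$H(x)=\frac{\Delta-dm_*}2+\sum_{i=1}^dh(x_i)+\eta\sigma^2w\Big(\frac{x-x^0}\sigma\Big).$$
Almost everywhere, $\|\nabla^2H\|\le b+2\vartheta<\beta$. The last term is $O(r^2)$ uniformly in $w$. So we can fix $r$, independently of $g$ and $\varepsilon_1$, such that $H\ge0$, $f(x^0)\le\Delta$ and $\{f\le f(x^0)\}\subseteq J^d$. The problem then belongs to $\mathcal P(\beta,\Delta,R)$.

A successful output $x$ lies in $J^d$, so $\|\nabla f(x)\|_\infty\le\varepsilon/(t_*-r_0)$. If $|x_i-t_*|>r$ for some $i$, the last term of $H$ vanishes near $x$, and $|\partial_if(x)|\ge2\eta r$. This is impossible for small $\varepsilon$. Therefore
$$\nabla f(x)=\eta\sigma\,(2y+\nabla w(y)),\qquad y=(x-x^0)/\sigma.$$
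Choose $\varepsilon_1=\sqrt d\,\varepsilon/(\eta\sigma(t_*-r_0))$ and apply Lemma 3.3(ii) and (iii). □

Combining Propositions 3.2 and 3.4 with Theorem 2.3 gives the result of this section.

**Theorem 3.5.** *Assume (B) and $R>\tau$, and let $d$ be given by (2.1). The least cost of a monotone algorithm for $\varepsilon$ scaled stationarity on $\mathcal P(\beta,\Delta,R)$ is*

- *$\widetilde\Theta(\varepsilon^{-2(d-1)/(d+1)})$ among deterministic algorithms, if $d\ge4$;*
- *$\widetilde\Theta(\varepsilon^{-2d/(d+4)})$ among randomized algorithms, if $d\ge6$.*

*Both upper bounds hold for every $d\ge1$.*

For the $l_p$ penalty with $p<1$, $-\psi''$ is bounded away from zero on $J$. A smaller $\eta$ then makes $H$ strongly convex. So for this penalty the lower bounds hold even for strongly convex losses.

## 4. Locally Lipschitz Optimization

Throughout this section $p=1$. We first recall the proximal gradient bound. If $x'$ minimizes $M_x(y)+\frac\beta2\|y-x\|^2$, then
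$$f(x')\le f(x)-\tfrac\beta2\|x'-x\|^2,\qquad\operatorname{dist}(0,\partial f(x'))\le3\beta\|x'-x\|.$$
Hence an $\varepsilon$ Clarke stationary point is reached in
$$O\big(1+\beta(f(x^0)-\inf f)\,\varepsilon^{-2}\big)\tag{4.1}$$
steps. We now prove a lower bound of the same order. Until the end of the proof of Theorem 4.4, $c$ and $C$ denote positive absolute constants. In particular, they do not depend on $L$.

### 4.1. A Long Curve of Sparse Vectors

For $i\ge1$, let
$$B_i(s)=\exp\Big(-\frac1{s-i}-\frac1{i+3-s}\Big)\quad\text{for }i<s<i+3.$$
Let $B_0(s)=\exp(-1/(3-s))$ for $s<3$. Extend all these functions by zero, and let $u(s)$ be the unit vector in the direction $(B_i(s))_{i\ge0}$. It is nonnegative, has at most three nonzero entries, and equals the coordinate vector $e_0$ for $s\le1$.

Fix a smooth function $\rho_0$ with $\rho_0(s)=s$ for $s\le1$, $\rho_0'(s)>0$ for $s<2$, and $\rho_0(s)=2$ for $s\ge2$. For an integer $L\ge2$, put
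$$\rho(s)=\rho_0(s)+s/L,\qquad\gamma(s)=\rho(s)u(s).$$
For $-1<s<L+1$ we regard $\gamma(s)$ as a point of $\mathbb R^{L+1}$, with coordinates $0,\dots,L$. On this interval,
$$\|\gamma\|=|\rho|\le4,\qquad\langle\gamma,\gamma'\rangle=\rho\rho',\qquad\rho'\ge1/L.\tag{4.2}$$
The slow outward drift $s/L$ will rule out saddle points between the origin and the curve.

**Lemma 4.1.** *The following hold for $s,s'\in(-1,L+1)$.*

*(i) The first three derivatives of $\gamma$ are bounded by $C$. Moreover, $\|\gamma'\|\ge c$ and $\|\gamma(s)-\gamma(s')\|\ge c\min\{|s-s'|,1\}$.*

*(ii) If $s\ge1$, there is an index $i$ with $\gamma_i(s)\ge c$ and $|\gamma_i'(s)|\ge c$.*

*(iii) For an absolute $\delta_0\in(0,1)$, the points $y=\gamma(s)+r$ with $r\perp\gamma'(s)$ and $\|r\|<\delta_0$ form an open set $\mathcal T$, and this representation is unique. The functions $s(y)$ and $\|r(y)\|^2$ have first and second derivatives bounded by $C$, and*
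$$\nabla\|r\|^2=2r,\qquad\nabla s=m\,\gamma'(s)\quad\text{with }c\le m=m(y)\le C.$$

*Proof.* For $s\ge3$, the vector $u(s+1)$ is a coordinate shift of $u(s)$. This gives the upper bounds in (i).

For $s>1$, some pair $B_i(s),B_{i+1}(s)$ is positive. The ratio $B_{i+1}/B_i$ has a positive logarithmic derivative on the interval where both are positive. So $u$ is an injective immersion on $(1,\infty)$. On $[3/2,\infty)$, the vectors $u(s)$ and $u(s')$ have disjoint supports when $|s-s'|\ge3$. Compactness and the shift property now give the lower bounds in (i) for $u$ on $[3/2,\infty)$. They pass to $\gamma$ because $\rho\ge1$ there.

If $\min\{s,s'\}\le3/2$, use instead $\|\gamma(s)-\gamma(s')\|\ge|\rho(s)-\rho(s')|/2$, together with $\rho'\ge c$ on $[-1,7/4]$. This proves (i).

At most three entries of $\gamma'(s)$ are nonzero, so one of them has modulus at least $c$. The corresponding $\gamma_i$ is nonnegative on $[s-1,s+1]$ and has a bounded second derivative. Hence $\gamma_i(s)$ is bounded below, which proves (ii).

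For (iii), two representations of $y$ satisfy $|s-s'|\le C\delta_0$ by (i). For small $\delta_0$, the function $t\mapsto\|y-\gamma(t)\|^2$ is strictly convex between its critical points $s$ and $s'$, so they coincide. The implicit function theorem, applied to $\langle y-\gamma(s),\gamma'(s)\rangle=0$, gives the rest, with $m=(\|\gamma'\|^2-\langle r,\gamma''\rangle)^{-1}$. □

### 4.2. Hard Problems

Let $\eta\in(0,1)$ be a small absolute constant, and suppose for now that $\ell\le\eta$. On $\mathcal T$ define
$$D(y)=\|r(y)\|^2+W(s(y)),\qquad W(s)=\operatorname{dist}(s,[0,L])^2.$$
Put $\delta=\delta_0^2/5$, so that $\{D\le4\delta\}$ is a compact subset of $\mathcal T$. For $k=1,2,3$, let $\chi_k$ be a fixed smooth nonincreasing function of $D$ that equals $1$ for $D\le k\delta$ and $0$ for $D\ge(k+1)\delta$. We extend $\chi_k$, and every product containing it, by zero outside $\mathcal T$.

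Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,3]$, and equal to $0$ outside $(-2,4)$. Extend $\varphi$ to a function $\bar\varphi$ on $\mathbb R$ by setting $\bar\varphi(t)=\varphi'(0)t$ for $t<0$. Define
$$U(y)=(1-\chi_2)(1+\|y\|^2)+\chi_2D,\qquad V(y)=\chi_3\sum_{i=0}^L\zeta(s(y)-i)\,\bar\varphi(y_i).$$
The function $U$ has a flat valley along the curve. The function $V$ cancels the penalty on the few variables that are in use or about to be used.

For $g\in\mathcal G_L$ and $x=(x^1,\dots,x^7)\in(\mathbb R^{L+1})^7$, let
$$H(x)=1+\sum_{j=1}^7\big(U(x^j)-V(x^j)\big)+\eta\,g\big(s(x^1),\dots,s(x^7)\big)\prod_{j=1}^7\chi_1(x^j).\tag{4.3}$$
A query to $H$ can be answered with at most one query to $g$.

**Lemma 4.2.** *There is an absolute constant $K\ge2$ such that, for small $\eta$, the problem given by (4.3) and $x^0=0$ belongs to $\mathcal P(\kappa+K,K,5)$.*

*Proof.* All terms have locally Lipschitz gradients, and $\|y\|\le5$ on $\mathcal T$. By Lemma 4.1, $\|\nabla^2U\|\le C$ almost everywhere.

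The weights $\chi_3\zeta(s-i)$ lie in $[0,1]$ and have bounded first and second derivatives. At most seven of them are nonzero near any point. Hence $|V|,\|\nabla V\|\le C\eta$. Almost everywhere, $\nabla^2V$ is the diagonal matrix with entries $\chi_3\zeta(s-i)\bar\varphi''(y_i)$ plus a matrix of norm at most $C\eta$. So $\|\nabla^2V\|\le\kappa+C\eta$.

The last term of (4.3) and its first two derivatives are bounded by $C\eta$. Thus $\nabla H$ is $(\kappa+K)$-Lipschitz. For small $\eta$ we also have $H(x)\ge\sum_jU(x^j)\ge0$, and $f(0)\le2$ because $U(0)=0$. Finally, $U(y)\le2$ implies $\|y\|\le5$. □

The next lemma is the main step. It covers every approximate stationary point, whatever its objective value.

**Lemma 4.3.** *The constant $\eta$, and then an absolute constant $c_0>0$, can be chosen so that the following holds. Let $\varepsilon L\le c_0$, and let $x$ be an $\varepsilon$ Clarke stationary point of the problem given by (4.3). Then every block $x^j$ lies in $\mathcal T$, and*
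$$\|\nabla g(s(x^1),\dots,s(x^7))\|\le C\varepsilon/\eta.$$

*Proof.* Fix $j$ and write $y=x^j$. Let $\xi$ be the $j$th block of a subgradient whose maximum norm is at most $\varepsilon$. Then $\|\xi\|\le\varepsilon\sqrt{L+1}\le c_0$. The constants $C$ below do not depend on $\eta$ or $c_0$.

*Step 1: $y\in\mathcal T$ and $D(y)\le3\delta$.* Suppose not. The curve is straight near the origin, so every point with $\|y\|^2\le3\delta$ lies in $\mathcal T$ and satisfies $D(y)\le\|y\|^2$. Hence $\|y\|^2>3\delta$.

Near $y$ we have $\chi_1=\chi_2=0$. Every subgradient of the penalty has a nonnegative inner product with $y$. Therefore $\langle\xi,y\rangle\ge2\|y\|^2-C\eta\|y\|$, which gives $\|\xi\|\ge2\sqrt{3\delta}-C\eta$. This is a contradiction for small $\eta$ and $c_0$.

*Step 2: the form of $\xi$.* We now have $\chi_3=1$ and $\nabla\chi_3=0$ at $y$. Put $\nu=1-\chi_2(y)$. Let $\sigma$ be the total coefficient of $\nabla D$ obtained by differentiating $U$ and the factor $\chi_1(y)$ in (4.3).

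If $D\ge2\delta$, then $\sigma\ge\chi_2$, because $\chi_2$ is nonincreasing in $D$ and $D<1$. If $D<2\delta$, then $\nu=0$ and $\sigma=1+O(\eta)$. So for small $\eta$,
$$\nu\ge0,\qquad\sigma\ge0,\qquad\nu+\sigma\ge\tfrac12.$$
Since $\nabla D=2r+W'(s)\nabla s$, we obtain
$$\xi=v+w+(\mu-E)\nabla s,\tag{4.4}$$
where
$$v=2\nu\gamma+2(\nu+\sigma)r=2(\nu+\sigma)y-2\sigma\gamma,\qquad w_i\in\partial\psi(y_i)-\zeta(s-i)\bar\varphi'(y_i),$$
$$\mu=\sigma W'(s)+\eta\,\partial_jg\prod_k\chi_1(x^k),\qquad E=\sum_i\zeta'(s-i)\bar\varphi(y_i).$$

Let $I=\{i:-1\le s-i\le3\}$. This set has at most five elements and contains the supports of $\gamma(s)$ and $\nabla s$. We claim that
$$v_iw_i\ge0\quad\text{for all }i.\tag{4.5}$$
For $i\notin I$, we have $v_i=2(\nu+\sigma)y_i$ and $w_iy_i\ge0$. For $i\in I$, we have $\zeta(s-i)=1$. So $w_i\le0$, with equality if $y_i>0$.

It remains to check that $v_i\le0$ when $i\in I$ and $y_i\le0$. This is clear if $\gamma_i\ge0$. Otherwise $i=0$ and $s<0$. Then $r_0=0$, so $v_0=2\nu\gamma_0\le0$. This proves (4.5).

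*Step 3: $y$ is close to the curve.* For $i\notin I$, (4.4) and (4.5) give $|y_i|\le|v_i|\le\varepsilon$. At most two indices contribute to $E$, and they lie outside $I$. Hence $|E|\le C\varepsilon$.

By (4.2), $\langle v,\nabla s\rangle=2m\nu\rho\rho'$. If $\nu>0$, then $\chi_1(y)=0$ and $\mu=\sigma W'(s)$. Since $\rho W'\ge0$, we have $\mu\langle v,\nabla s\rangle\ge0$ in all cases.

Take the inner product of (4.4) with the restriction $v_I$ of $v$ to $I$. By (4.5), we get $\|v_I\|^2\le C\varepsilon\|v_I\|$. Consequently $\|v\|_\infty\le C\varepsilon$, and $\nu|\rho|\rho'\le C\|v_I\|\le C\varepsilon$. Using $\rho'\ge1/L$, we conclude that
$$\nu|\rho|\le Cc_0,\qquad\|r\|\le\|v\|+2\nu|\rho|\le Cc_0.\tag{4.6}$$

*Step 4: $|\mu|\le C\varepsilon$.* If $s\ge1$, take the index $i$ of Lemma 4.1(ii). For small $c_0$, (4.6) gives $y_i>0$, so $w_i=0$. The $i$th component of (4.4) gives the claim.

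If $s<1$, then $\mu\le0$ by (2.2). Also $w_0\le0$ and $[\nabla s]_0\ge c$. The component of (4.4) with index $0$ gives $\mu\ge-C\varepsilon$.

*Step 5: conclusion.* By (2.2), the two terms of $\mu$ never have opposite signs. So each has modulus at most $C\varepsilon$.

Suppose that $W(s)\ge\delta/2$. Then $|\rho|\ge\sqrt{\delta/2}$, and (4.6) gives $\nu\le1/4$ for small $c_0$. Hence $\sigma\ge1/4$ and $\sigma|W'(s)|\ge\sqrt{2\delta}/4$. This contradicts $\sigma|W'(s)|\le C\varepsilon\le Cc_0$.

Thus $W(s)<\delta/2$, and (4.6) gives $D(y)<\delta$. This holds for every block, so $\prod_k\chi_1(x^k)=1$. The bound on the second term of $\mu$ now reads $\eta|\partial_jg|\le C\varepsilon$ for every $j$. □

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $p=1$, let $\varphi$ satisfy (A), and let $\beta>\kappa$. Put $\Gamma=\sqrt{(\beta-\kappa)\Delta}$, and suppose that*
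$$\Gamma\ge C\ell,\qquad R\ge5\sqrt{\Delta/(\beta-\kappa)},\qquad0<\varepsilon\le c\Gamma.$$
*Then every randomized algorithm, monotone or not, that finds an $\varepsilon$ Clarke stationary point on $\mathcal P(\beta,\Delta,R)$ has cost at least*
$$c\,(\beta-\kappa)\Delta\,\varepsilon^{-2}.$$
*The hard problems have $x^0=0$ and $n\le C\Gamma/\varepsilon$.*

*Proof.* Replace $f(x)$ by $(K/\Delta)f(Ax)$, where $A=\sqrt{\Delta/(\beta-\kappa)}$. This reversible change preserves the form (1.1). It turns both $\beta-\kappa$ and $\Delta$ into $K$. It divides $R$ by $A$, and it multiplies $\ell$ and $\varepsilon$ by $K/\Gamma$.

In the new units, the hypotheses give $\ell\le\eta$ and $R\ge5$, and $\varepsilon$ is smaller than a suitable absolute constant. Let $L=\lfloor c_0/\varepsilon\rfloor$. By Lemma 4.2, the problems (4.3) belong to the class.

By Lemma 4.3, a successful output gives a point where $\|\nabla g\|\le Cc_0/(\eta L)$. For small $c_0$, this meets the accuracy in Corollary 2.5. The cost is therefore at least $cL^2$, which has order $\Gamma^2/\varepsilon^2$ in the original units. The dimension is $7(L+1)$. □

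For $\beta\ge2\kappa$, and in particular for the $l_1$ penalty, this matches the bound $O(\beta\Delta\varepsilon^{-2})$ from (4.1) up to an absolute constant.

**Remark 4.5.** In contrast to the smooth case, the dimension has to grow polynomially in $1/\varepsilon$. Let $\varphi'(0)>0$ and $k=\lfloor\Delta/\omega\rfloor\ge1$. By Lemma 2.2, $f$ has a global minimizer with at most $k$ nonzero entries.

Query the $O((n/h)^k)$ points of $h\mathbb Z^n\cap[-R-h,R+h]^n$ that have at most $k$ nonzero entries. The best of them has value $\inf f+O(h^2)$, so (4.1) finishes in $O(1+h^2\varepsilon^{-2})$ further steps. For $n=o(\varepsilon^{-2/k})$, the choice $h=(n^k\varepsilon^2)^{1/(k+2)}$ gives a total cost of $o(\varepsilon^{-2})$.

### 4.3. Penalties of Large Curvature

The hypothesis $\beta>\kappa$ cannot simply be dropped. Define
$$\kappa_0=\sup_{t>0}\frac{2(\varphi'(0)t-\varphi(t))}{t^2}\le\kappa.$$
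By (2.1), $\beta<\kappa_0$ holds exactly when $\beta\tau<\varphi'(0)$. In this case, switching on a variable that violates stationarity gains a fixed amount.

**Theorem 4.6.** *Let $p=1$, and assume (B), $\beta<\kappa_0$ and $R>\tau$. Then all conclusions of Theorem 3.5 hold for monotone algorithms that find an $\varepsilon$ Clarke stationary point.*

*Proof.* An $\varepsilon$ Clarke stationary point in the initial level set is $R\varepsilon$ scaled stationary. This gives the lower bounds.

For the upper bounds, choose $\tau'\in(\tau,\varphi'(0)/\beta)$. By (2.1), there are $t_0>\theta>0$ such that
$$\delta_1:=\beta\tau'(t_0-\theta)-\tfrac\beta2t_0^2-\varphi(t_0)>0,\qquad\beta(\tau'+\theta)\le\varphi'(\theta)-\theta.$$
Run the algorithm of Proposition 3.2. If it ends in the exactly stationary case, stop. Otherwise its output $x$ has at most $d$ nonzero entries. Put $z=x-\nabla H(x)/\beta$.

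Suppose that $|x_i|<\theta$ and $|z_i|\ge\tau'$ for some $i$. Replacing $x_i$ by $t_0\operatorname{sign}(z_i)$ lowers $M_x$ by at least $\delta_1$. So $f(x^+)\le f(x)-\delta_1$, and we restart from $x^+$. There are at most $\Delta/\delta_1$ restarts.

Otherwise, every $i$ with $|x_i|<\theta$ satisfies $|\partial_iH(x)|\le\varphi'(\theta)-\theta$. By concavity, $|G_i(x)|\ge\theta|x_i|$, so $|x_i|\le\varepsilon/\theta$. Let $\hat x$ be obtained by setting these entries to zero. For small $\varepsilon$,
$$f(\hat x)-f(x)\le\sum_{|x_i|<\theta}\big(-\theta|x_i|+\tfrac\beta2x_i^2\big)\le0,\qquad\|\nabla H(\hat x)-\nabla H(x)\|\le\frac{\beta\sqrt d\,\varepsilon}\theta\le\theta.$$
The zero entries of $\hat x$ therefore satisfy $|\partial_iH(\hat x)|\le\varphi'(0)$. The other entries satisfy $|\partial_if(\hat x)|\le(1+\beta\sqrt d)\varepsilon/\theta$. Rescaling $\varepsilon$ completes the proof. □

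## 5. Examples

**Example 5.1.** Let $\varphi(t)=\lambda t$. Formula (2.1) gives
$$\tau=\frac{2-p}{2(1-p)}\Big(\frac{2\lambda(1-p)}\beta\Big)^{1/(2-p)}\quad(p<1),\qquad\tau=\frac\lambda\beta\quad(p=1).$$
For $p=\frac12$, $\beta=\lambda=1$ and $R>3/2$, we have $\omega=9/8$. The deterministic cost in Theorem 3.5 is $\widetilde\Theta(\varepsilon^{-6/5})$ for $\Delta=5$ and $\widetilde\Theta(\varepsilon^{-14/9})$ for $\Delta=10$.

For $p=1$, $\Delta\ge C\lambda^2/\beta$ and $R\ge5\sqrt{\Delta/\beta}$, Clarke stationarity costs $\Theta(\beta\Delta\varepsilon^{-2})$. Scaled stationarity is polynomially cheaper on the same class.

**Example 5.2.** For $p=1$, the six penalties of [3], with the parameters $\lambda$ and $a$ used there, have the following constants.

| Penalty | $\kappa_0$ | $\kappa$ |
|---|---|---|
| soft thresholding | $0$ | $0$ |
| logistic | $\lambda a^2$ | $\lambda a^2$ |
| fraction | $2\lambda a^2$ | $2\lambda a^2$ |
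| hard thresholding | $2$ | $2$ |
| MCP | $1/a$ | $1/a$ |
| SCAD | $1/(a+1)$ | $1/(a-1)$ |

In the first five rows $\kappa=-\varphi''(0+)$, which forces $\kappa_0=\kappa$. For SCAD, the supremum defining $\kappa_0$ is attained at $t=(a+1)\lambda$.

If $\beta<\kappa_0$, the optimal exponent for Clarke stationarity is smaller than two for all fixed $\Delta$ and $R$. If $\beta>\kappa$, it equals two as soon as $\Delta$ and $R$ satisfy the hypotheses of Theorem 4.4.

Our results do not determine the Clarke exponent when $\kappa_0\le\beta\le\kappa$, or when $\beta>\kappa$ and $\Delta$ or $R$ is below the bound in Theorem 4.4. They also do not give matching bounds for the small values of $d$ excluded in Theorem 3.5.
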